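# Connecting Adversarial Transferability and Knowledge Transferability by One Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. (2021) related the transfer of adversarial examples between two models to the success of fine-tuning one of them. Their main theorem is an exact formula for the best affine match between the Jacobians of the models, in terms of two adversarial transferability measures. We prove this formula in a few lines, from one orthogonal projection and the identity $JJ^\dagger J=J$. The optimal affine map is never computed, so rank deficiency needs no separate argument. The only property of the attacks that matters is that they form an orthonormal basis. We also give a short proof of the companion theorem comparing gradient matching with function matching, with better constants and explicit shifted distributions.

## 1 Introduction

Features learned on one task can often be reused on another (Yosinski et al., 2014), and a perturbation designed to fool one model often fools a second (Papernot et al., 2016). Liang et al. (2021) connected these two kinds of transfer. Their main result, Theorem 3.1, expresses the *gradient matching distance* between two models through the sizes and directions of the output deviations caused by a full set of attacks. Two further theorems lead from this distance to the fine-tuning loss.

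Their proof of the main result takes three lemmas. It differentiates a matrix objective, proposes a stationary point, and verifies it through an inclusion between the kernels of two expected matrix products. It then factors the Hessian of the adversarial loss and expands the optimal value along a singular value decomposition. This suggests a question:

> *Can the formula be proved without solving the matching problem or decomposing the Jacobians?*

**Technical Contributions.**

- We prove the main theorem of Liang et al. without auxiliary lemmas, for a general data distribution, semi-definite losses and Jacobians of any rank. Their Proposition 3.1 comes out of the same computation.
- We obtain a form of the identity that holds for every orthonormal basis of perturbations. It remains valid when the normalizations in the original statement are undefined.
- We prove each inequality of their Theorem 3.2 by one integral along a segment. This improves the constants and gives shifted distributions that do not depend on the models.

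**Related Work.** The closest work is Liang et al. (2021), to whom the definitions and the original three theorems are due. We know of no other published proof of their main theorem. Our tools are classical. Least squares as orthogonal projection is the viewpoint of Kruskal (1961), and handling singular normal equations through a generalized inverse goes back to Rao (1962) and his earlier work. Writing the squared norm of a cross-moment as an expectation over two independent samples is familiar from Gretton et al. (2005), and Liang et al. use it too. Kornblith et al. (2019) express the variance explained by linear regression as an alignment with a whitened Gram matrix. That is a finite-sample analogue of (3) below, for activations in place of Jacobians. Srinivas and Fleuret (2018) relate Jacobian matching to output matching under input noise, which is the idea behind (6). Our proof of Theorem 3.2 keeps the segments and coordinate steps of Liang et al., and applies the standard integral and central difference estimates to them. The contribution of this paper is the shorter route through these tools.

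## 2 The Two Notions of Transferability

This section recalls the definitions of Liang et al. in abbreviated notation.

**Notation.** For a positive semi-definite matrix $H$ and vectors or matrices $X,Y$, let $\langle X,Y\rangle_H=\operatorname{tr}(X^\top HY)$. For functions of $x\sim\mathcal D$, let $\langle X,Y\rangle_{\mathcal D,H}=\mathbb E\langle X(x),Y(x)\rangle_H$. The associated seminorms are $\|\cdot\|_H$ and $\|\cdot\|_{\mathcal D,H}$, and we omit $H$ when it is the identity. The Moore–Penrose inverse $J^\dagger$ of a symmetric matrix $J$ is symmetric and satisfies $JJ^\dagger J=J$. We write $\odot$ for the entrywise product and $r_+=\max(r,0)$. Throughout, $x_1,x_2$ are independent samples from $\mathcal D$.

**Knowledge Transferability.** Let $f_S$ and $f_T$ be vector-valued source and target models on $\mathbb R^n$. Let $\mathcal D$ be the target distribution and $y$ the ground truth. The adversarial losses of the models determine positive semi-definite matrices $H_S,H_T$ on their output spaces. The knowledge transfer loss is $\min_g\|y-g\circ f_S\|_{\mathcal D,H_T}$, where $g$ always ranges over affine maps.

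Fix either direction $(\star,\diamond)\in\{(S,T),(T,S)\}$ and put

$$F=\nabla f_\star^\top,\qquad G=\nabla f_\diamond^\top,\qquad H=H_\star,\qquad J=\mathbb E[GG^\top].$$

The Jacobians $F(x)$ and $G(x)$ each have $n$ columns. The *function matching distance* and the *gradient matching distance* are

$$d_0=\min_g\|f_\star-g\circ f_\diamond\|_{\mathcal D,H},\tag{1}$$

$$d_\nabla=\min_g\|\nabla f_\star^\top-\nabla(g\circ f_\diamond)^\top\|_{\mathcal D,H}=\min_M\|F-MG\|_{\mathcal D,H},\tag{2}$$

where $M$ is the linear part of $g$.

**Adversarial Attacks.** To first order, the strongest unit perturbation against $f_\star$ maximizes $\|F(x)\delta\|_H$. The *generalized attacks* $\delta_1(x),\dots,\delta_n(x)$ are an orthonormal eigenbasis of $F(x)^\top HF(x)$, in descending order of eigenvalue. They cause the output deviations

$$a_i(x)=F(x)\delta_i(x),\qquad b_i(x)=G(x)\delta_i(x).$$

Liang et al. denote these by $\Delta^{(i)}_{f_\star\to f_\star}$ and $\Delta^{(i)}_{f_\star\to f_\diamond}$. The vector $\sigma_\star$ of singular values has entries $\sigma_\star^{(i)}=\|a_i\|_H$. The largest singular value for the other model is $\sigma_\diamond^{(1)}=\max_{\|\delta\|=1}\|G\delta\|_{H_\diamond}$.

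**Definition 1 (The First Generalized Adversarial Transferability).** The vector $A_1(x)\in\mathbb R^n$ has entries

$$A_1(x)^{(i)}=\|b_i(x)\|_{H_\diamond}\big/\sigma_\diamond^{(1)}(x).$$

**Definition 2 (The Second Generalized Adversarial Transferability).** Let $\hat a_i=a_i/\|a_i\|_H$, $\hat b_i=b_i/\|b_i\|_{H_\diamond}$ and $\widehat{J^\dagger}=J^\dagger/\|J^\dagger\|_{H_\diamond}$. The matrix $A_2(x_1,x_2)\in\mathbb R^{n\times n}$ has entries

$$A_2(x_1,x_2)^{(i,j)}=\langle\hat a_i(x_1),\hat a_j(x_2)\rangle_H\;\langle\hat b_i(x_1),\hat b_j(x_2)\rangle_{\widehat{J^\dagger}}.$$

We set $0/0=0$, and $\hat a_i=0$ when $\|a_i\|_H=0$. Two conventions used in the original proof are explicit here: the denominator of $A_1$ is an operator norm, and the first inner product in $A_2$ is that of $H$. Appendix A shows that both are needed.

**Problem of Interest.** We want to express $d_\nabla$ through $A_1$ and $A_2$, and then to compare it with $d_0$ and with the knowledge transfer loss.

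## 3 Theoretical Analysis

**Overview.** Subsection 3.1 contains the main theorem, and Subsections 3.2 and 3.3 carry it over to knowledge transfer. The theorems are numbered as in Liang et al. Complete proofs are in Appendix B.

**Setting.** The models, their Jacobians and $y$ are square-integrable under $\mathcal D$, so that the expectations above exist. Theorem 3.1 uses this only for $F$ and $G$. For $F$, even $\|F\|_{\mathcal D,H}<\infty$ suffices, since projecting its columns onto the range of $H$ changes no $H$-inner product.

### 3.1 Adversarial Transfer Determines the Gradient Matching Distance

Following Liang et al., put

$$v(x)=\sigma_\diamond^{(1)}(x)\,\sigma_\star(x)\odot A_1(x),\qquad
\rho=\frac{\mathbb E\big[v(x_1)^\top A_2(x_1,x_2)\,v(x_2)\big]}{\|F\|_{\mathcal D,H}^2\,\|J^\dagger\|_{H_\diamond}^{-1}}.$$

We say that $\rho$ is *defined* when its divisions make sense. This means that $\|F\|_{\mathcal D,H}$ and $\|J^\dagger\|_{H_\diamond}$ are positive, and that almost surely no nonzero $b_i$ has $\|b_i\|_{H_\diamond}=0$.

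**Theorem 3.1.** *In either direction of transfer,*

$$d_\nabla^2=\|F\|_{\mathcal D,H}^2-\mathbb E\sum_{i,j=1}^n\langle a_i(x_1),a_j(x_2)\rangle_H\,\langle b_i(x_1),b_j(x_2)\rangle_{J^\dagger}.\tag{3}$$

*Whenever $\rho$ is defined, it lies in $[0,1]$ and*

$$\min_g\|\nabla f_\star^\top-\nabla(g\circ f_\diamond)^\top\|_{\mathcal D,H_\star}=\sqrt{1-\rho}\;\|\nabla f_\star^\top\|_{\mathcal D,H_\star}.\tag{4}$$

Equation (4) is Theorem 3.1 of Liang et al., and the bound $0\le\rho\le1$ is their Proposition 3.1.

**Interpretation of Theorem 3.1.** The identity is the Pythagorean theorem. If $WG$ is the orthogonal projection of $F$, then the expectation in (3) is the squared length of $WG$. Thus $\rho$ is the fraction of $\|F\|_{\mathcal D,H}^2$ explained by regressing one Jacobian on the other.

The proof is short for two reasons. The first concerns the cross-moment $P=\mathbb E[FG^\top]$. The original proof eliminates the optimizer by setting $W=PJ^\dagger$, and must then show that $PJ^\dagger J=P$ (Lemmas D.1 and E.2 there). We instead eliminate $P$, through the relation $P=WJ$ that the projection provides. The pseudo-inverse then stands between two copies of $J$ and cancels, whatever the rank.

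The second reason is that $\sum_i a_ib_i^\top=FG^\top$ for every orthonormal basis $(\delta_i)$. This replaces the factorization of $H$ and the singular value expansion (Lemma D.2 there). It also shows that (3) holds for any such basis, adversarial or not.

### 3.2 The Gradient Matching Distance Controls the Function Matching Distance, and Vice Versa

Let $\tilde g$ and $\tilde g'$ be minimizers in (1) and (2), with residuals $h=f_\star-\tilde g\circ f_\diamond$ and $h'=f_\star-\tilde g'\circ f_\diamond$.

**Assumption 1 ($\beta$-smoothness).** Each $u\in\{h,h'\}$ is differentiable and satisfies $\|\nabla u(x)^\top-\nabla u(z)^\top\|_H\le\beta\|x-z\|$ for all $x,z\in\mathbb R^n$.

The factor $\beta$ is missing from the displayed assumption in Liang et al., but their proofs use it in this form.

Let $B=\inf_{x_0}\sup_{x\in\operatorname{supp}\mathcal D}\|x-x_0\|$. If $B$ is finite, the supremum is continuous and coercive in $x_0$, so it has a minimizer, which we take as the origin. Fix $\tau>0$. Independently, draw $x\sim\mathcal D$, draw $t$ uniformly from $[0,1]$, and draw $s$ uniformly from the signed coordinate vectors $\pm e_1,\dots,\pm e_n$. Define

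$$\mathcal D_1=\text{law of }\max(t,c)\,x,\quad\text{where }c=(1-\tau/B)_+,\qquad\quad\mathcal D_2=\text{law of }x+\tau s.$$

Statements about $\mathcal D_1$ assume $0<B<\infty$, the only range in which the corresponding original inequality has content.

**Theorem 3.2.** *Both $\mathcal D_1$ and $\mathcal D_2$ are within type-1 Wasserstein distance $\tau$ of $\mathcal D$. Under Assumption 1,*

$$d_0\le B\,\|\nabla h'^\top\|_{\mathcal D_1,H}+\tfrac\beta2(B-\tau)_+^2,\tag{5}$$

$$\tfrac1{\sqrt n}\,d_\nabla\le\tfrac1\tau\|h\|_{\mathcal D_2,H}+\tfrac{\beta\tau}2.\tag{6}$$

**Interpretation of Theorem 3.2.** Square both inequalities, and use $(p+q)^2\le2p^2+2q^2$ and $(B-\tau)_+\le B$. This gives

$$\tfrac1{2B^2}d_0^2\le\|\nabla h'^\top\|_{\mathcal D_1,H}^2+\tfrac14\beta^2(B-\tau)_+^2,\qquad
\tfrac1n d_\nabla^2\le\tfrac2{\tau^2}\|h\|_{\mathcal D_2,H}^2+\tfrac12\beta^2\tau^2.$$

These imply Theorem 3.2 of Liang et al., which has $1$ in place of the factors $\frac14$ and $\frac12$, and $\frac1{3n}$ in place of $\frac1n$. Their Lemmas D.3 and D.4 use the equality form of the mean value theorem, which can fail for vector-valued maps, such as $(\cos r,\sin r)$ on $[0,2\pi]$. Our proof avoids that step.

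### 3.3 The Function Matching Distance Controls Knowledge Transferability, and Vice Versa

We include the last link, with its original argument, to complete the chain.

**Theorem 3.3 (Liang et al.).** *For $(\star,\diamond)=(T,S)$,*

$$\Big|\min_g\|y-g\circ f_S\|_{\mathcal D,H_T}-d_0\Big|\le\|f_T-y\|_{\mathcal D,H_T}.$$

## 4 Conclusion

The formula of Liang et al. is the Pythagorean theorem for a regression of one Jacobian on another, written in the basis of adversarial attacks. Its proof needs only the existence of the regression. Two integrals along segments and the triangle inequality then connect it to knowledge transfer.

## References

Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, 2005.

Kornblith, S., Norouzi, M., Lee, H., and Hinton, G. Similarity of neural network representations revisited. In *International Conference on Machine Learning*, 2019. arXiv:1905.00414.

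Kruskal, W. The coordinate-free approach to Gauss–Markov estimation, and its application to missing and extra observations. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1961.

Liang, K., Zhang, J. Y., Wang, B., Yang, Z., Koyejo, O., and Li, B. Uncovering the connections between adversarial transferability and knowledge transferability. In *International Conference on Machine Learning*, PMLR 139:6577–6587, 2021. arXiv:2006.14512.

Papernot, N., McDaniel, P., and Goodfellow, I. Transferability in machine learning: from phenomena to black-box attacks using adversarial samples. arXiv:1605.07277, 2016.

Rao, C. R. A note on a generalized inverse of a matrix with applications to problems in mathematical statistics. *Journal of the Royal Statistical Society, Series B*, 24(1):152–158, 1962.

Srinivas, S. and Fleuret, F. Knowledge transfer with Jacobian matching. In *International Conference on Machine Learning*, 2018. arXiv:1803.00443.

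Yosinski, J., Clune, J., Bengio, Y., and Lipson, H. How transferable are features in deep neural networks? In *Advances in Neural Information Processing Systems*, 2014.

---

# Supplementary Material

**Contents Summary**

- Appendix A: examples showing that the conventions in Theorem 3.1 are needed.
- Appendix B: proofs of Theorems 3.1, 3.2 and 3.3.

## A Examples Illustrating the Necessity of the Conventions

The proofs do not use these examples. In each of them $\mathcal D$ is arbitrary and $d_\nabla=0$, so (4) requires $\rho=1$.

1. Let both models be the identity on $\mathbb R^2$, with $H=H_\diamond=I$. A Frobenius norm in the denominator of $A_1$ would divide $v$ by $\sqrt2$ and give $\rho=\frac12$.
2. Let both models be the identity on $\mathbb R$, with $H=4$ and $H_\diamond=1$. A Euclidean first inner product in $A_2$ would give $\rho=\frac14$.
3. On $\mathbb R^2$, let $f_\star$ be the first coordinate and $f_\diamond$ the identity, with $H=1$ and $H_\diamond=\operatorname{diag}(0,1)$. Then $b_1=e_1$ has seminorm zero, so $\hat b_1$ is undefined. Since $\sigma_\star=(1,0)$ and $A_1=(0,1)$, we have $v=0$, and any value assigned to $\hat b_1$ would give $\rho=0$. Equation (3) still gives the correct value $d_\nabla^2=1-1=0$.

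## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

**Theorem 3.1 (Restated).** *Let*

$$K(x_1,x_2)=\sum_{i,j}\langle a_i(x_1),a_j(x_2)\rangle_H\,\langle b_i(x_1),b_j(x_2)\rangle_{J^\dagger}.$$

*Then $d_\nabla^2=\|F\|_{\mathcal D,H}^2-\mathbb EK$. If $\rho$ is defined, then $\rho\in[0,1]$ and $d_\nabla=\sqrt{1-\rho}\,\|F\|_{\mathcal D,H}$.*

*Proof.* In $L^2(\mathcal D;\mathbb R^n)$, project each row of $F$ orthogonally onto the span of the finitely many rows of $G$. This gives a constant matrix $W$ with

$$F=WG+R,\qquad\mathbb E[RG^\top]=0.$$

For every $M$ we have $\langle MG,R\rangle_{\mathcal D,H}=\operatorname{tr}(M^\top H\,\mathbb E[RG^\top])=0$. By Pythagoras, $F-MG=R+(W-M)G$ is therefore shortest at $M=W$, and

$$d_\nabla^2=\|R\|_{\mathcal D,H}^2=\|F\|_{\mathcal D,H}^2-\|WG\|_{\mathcal D,H}^2.\tag{7}$$

Let $C=\sum_ia_ib_i^\top$, so that $K=\operatorname{tr}\big(C(x_1)^\top H\,C(x_2)J^\dagger\big)$. Since $\sum_i\delta_i\delta_i^\top=I$, we have $C=FG^\top$. In particular $C$ is integrable, however the attacks are chosen, and $\mathbb EC=WJ$. Independence, cyclicity of the trace and $JJ^\dagger J=J$ now give

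$$\mathbb EK=\operatorname{tr}\big(JW^\top HWJJ^\dagger\big)=\operatorname{tr}\big(W^\top HWJ\big)=\|WG\|_{\mathcal D,H}^2.\tag{8}$$

Equations (7) and (8) prove (3).

If $\rho$ is defined, the entries $v^{(i)}=\|a_i\|_H\|b_i\|_{H_\diamond}$ cancel the denominators of $\hat a_i$ and $\hat b_i$. Hence, term by term,

$$\|J^\dagger\|_{H_\diamond}\,v(x_1)^\top A_2(x_1,x_2)\,v(x_2)=K(x_1,x_2).$$

A term with a zero denominator vanishes on both sides, because the vector concerned satisfies $Ha_i=0$ or $b_i=0$. Thus $\rho=\|WG\|_{\mathcal D,H}^2/\|F\|_{\mathcal D,H}^2$, and (7) gives both $\rho\in[0,1]$ and (4). ∎

### B.2 Proof of Theorem 3.2

**Theorem 3.2 (Restated).** *We have $W_1(\mathcal D,\mathcal D_k)\le\tau$ for $k=1,2$, and Assumption 1 implies (5) and (6).*

*Proof.* Put $x'=\max(t,c)\,x$. Almost surely $\|x-x'\|\le(1-c)B\le\tau$, and $\|\tau s\|=\tau$. The couplings $(x,x')$ and $(x,x+\tau s)$ therefore give the Wasserstein bounds.

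Below we write $Du=\nabla u^\top$. Multiplying a residual by $H^{1/2}$ turns its $H$-seminorms into Euclidean and Frobenius norms, and makes its Jacobian $\beta$-Lipschitz in the Frobenius norm.

**The first inequality.** Let $u=H^{1/2}h'$. We have $u(x)-u(0)=\mathbb E_t[Du(tx)\,x]$ and $\|tx-x'\|\le B(c-t)_+$. Since $\mathbb E_t(c-t)_+=c^2/2$,

$$\|u(x)-u(0)\|\le B\,\mathbb E_t\|Du(x')\|+\tfrac\beta2B^2c^2.$$

Take $L^2(\mathcal D)$ norms. The triangle inequality, Jensen's inequality and $Bc=(B-\tau)_+$ yield

$$\|h'-h'(0)\|_{\mathcal D,H}\le B\,\|\nabla h'^\top\|_{\mathcal D_1,H}+\tfrac\beta2(B-\tau)_+^2.$$

The left side is at least $d_0$, because $\tilde g'+h'(0)$ is affine. This proves (5).

**The second inequality.** Let $u=H^{1/2}h$. The central difference

$$u(x+\tau s)-u(x-\tau s)=\int_{-\tau}^{\tau}Du(x+rs)\,s\,dr$$

differs from $2\tau Du(x)s$ by at most $\int_{-\tau}^\tau\beta|r|\,dr=\beta\tau^2$ in norm. Hence

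$$2\tau\|Du(x)s\|\le\|u(x+\tau s)\|+\|u(x-\tau s)\|+\beta\tau^2.$$

Take $L^2$ norms in $(x,s)$. Both $x+\tau s$ and $x-\tau s$ have law $\mathcal D_2$, and $\mathbb E_s\|Du(x)s\|^2=\|Du(x)\|^2/n$. Therefore

$$\tfrac{2\tau}{\sqrt n}\|\nabla h^\top\|_{\mathcal D,H}\le2\|h\|_{\mathcal D_2,H}+\beta\tau^2.$$

Since $d_\nabla\le\|\nabla h^\top\|_{\mathcal D,H}$, this proves (6). ∎

### B.3 Proof of Theorem 3.3

**Theorem 3.3 (Restated).** *For $(\star,\diamond)=(T,S)$, the knowledge transfer loss is within $\|f_T-y\|_{\mathcal D,H_T}$ of $d_0$.*

*Proof.* For each $g$, the triangle inequality shows that $\|y-g\circ f_S\|_{\mathcal D,H_T}$ and $\|f_T-g\circ f_S\|_{\mathcal D,H_T}$ differ by at most $\|f_T-y\|_{\mathcal D,H_T}$. The same then holds for their minima over $g$. ∎
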